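# Approximate Matroid Intersection by Sampling Weight Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two matroids on $n$ elements, given by independence oracles, whose largest common independent set has size $k$. Quanrud (ICALP 2024) showed that $(1\pm\epsilon)$-approximate primal and dual solutions to maximum cardinality matroid intersection can be found with high probability using $O(n\log(n)/\epsilon+k^{3/2}\log^{O(1)}(k)/\epsilon^3)$ queries. He also gave a weighted version whose second term is $k^{3/2}/\epsilon^4$. We give one short, self-contained proof of both theorems. Each sampled element divides its weight between the two matroids at random, once and for all, and the sample is then processed by deferred acceptance. The proof uses no augmenting paths, weight scaling or price adjustments. It also extends the cardinality bound to arbitrary nonnegative weights.

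## 1 Introduction

Approximation algorithms for matroid intersection have become much faster in the last few years. This article gives an elementary proof of one of the resulting bounds.

A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ is a nonempty family $\mathcal I$ of *independent* subsets of a finite set $\mathcal N$. The family is closed under taking subsets, and any independent set can be extended by some element of any larger one. The *rank* of a set is the size of its largest independent subset. Its *span* consists of the elements that can be added to it without raising the rank. A *circuit* is a minimal dependent set. Adding one element to an independent set creates at most one circuit.

**Matroid intersection.** Let $\mathcal M_1=(\mathcal N,\mathcal I_1)$ and $\mathcal M_2=(\mathcal N,\mathcal I_2)$ be matroids on $n$ elements. The problem is to find a largest set in $\mathcal I_1\cap\mathcal I_2$, whose size we call $k$. The matroids are accessed by independence queries. One query, including passing the set to the oracle, takes time $Q\ge1$.

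Edmonds [11] solved the problem in polynomial time. Augmenting path methods led to exact algorithms with $O(nk^{3/2})$ queries [9] and $\tilde O(nk)$ queries [5, 17], and to a $(1-\epsilon)$-approximation with $\tilde O(n\sqrt k/\epsilon)$ queries [3]. (Here $\tilde O$ suppresses logarithmic factors.) Quanrud [18, Theorem 3] ran the last of these on adaptively chosen samples. He obtained approximate primal and dual solutions in randomized time

$$O\big(n\log(n)Q/\epsilon+k^{3/2}\log^{O(1)}(k)Q/\epsilon^3\big).\tag{1}$$

Later work replaced augmenting paths by simpler auctions. Blikstad and Tu [4] combined an auction with the reduction of [18] and used $O(n\log(n)/\epsilon+k\log^3(n)/\epsilon^5)$ queries. Huang and Kobayashi [15] gave a deterministic auction with $O(n\log(k)/\epsilon^2)$ queries. Neither bound implies (1) for all $n$, $k$ and $\epsilon$.

**Weighted matroid intersection.** Given $c:\mathcal N\to\mathbb R_{\ge0}$, let $\mathrm{OPT}$ be the maximum of $c(I)$ over $I\in\mathcal I_1\cap\mathcal I_2$. Building on the scaling algorithm of [6], Quanrud [18, Theorem 6] gave the randomized running time

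$$O\big(n\log(n)Q/\epsilon+k^{3/2}Q/\epsilon^4\big)\tag{2}$$

for approximate primal and dual solutions. Dudeja and Grilnberger [10] reduced the weighted problem to the unweighted one, with an overhead exponential in $1/\epsilon$. Terao [19] extended the auction of [15] to weights, using $O(n\log^2(n)/\epsilon^2)$ queries.

### 1.1 Results

The dual LP has variables $y_S,z_S\ge0$ for $S\subseteq\mathcal N$:

$$\text{minimize }\sum_S \big(y_S\operatorname{rank}_1(S)+z_S\operatorname{rank}_2(S)\big)\quad\text{s.t.}\quad\sum_{S\ni e}(y_S+z_S)\ge c(e)\ \text{ for all }e\in\mathcal N.\tag{3}$$

We call the left side of the constraint for $e$ the *coverage* of $e$. Summing the constraints over a common independent set shows that every feasible solution has value at least $\mathrm{OPT}$.

To exclude trivial cases we assume $n\ge2$ and $k\ge1$. Arithmetic operations and random draws take constant time. "With high probability" means with probability at least $1-n^{-\gamma}$, for any fixed $\gamma>0$.

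▶ **Theorem 1.** *Let $c:\mathcal N\to\mathbb R_{\ge0}$ and $\epsilon\in(0,1)$. With high probability, one can compute a set $I\in\mathcal I_1\cap\mathcal I_2$ with $c(I)\ge(1-\epsilon)\mathrm{OPT}$, and a feasible solution to (3) of value at most $(1+\epsilon)\mathrm{OPT}$, in time*

$$O\left(\frac{n\log n}{\epsilon}\,Q+\frac{k\min\{k,\epsilon^{-2}\}\log^3(n/\epsilon)}{\epsilon^2}\,Q\right).$$

▶ **Corollary 2.** *This running time satisfies both (1), with $\log^3(2k)$ as the logarithmic factor, and (2).*

Theorems 3 and 6 of [18] follow, and (1) holds for weighted instances as well. Much as in the weighted algorithm of [18], the dual is returned as a list of sequences of at most $2k$ elements, with a coefficient for the span of each prefix. For $c\equiv1$, a dual with explicitly listed sets is available in the same time (Remark 6).

### 1.2 High-level overview of the algorithm and techniques

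The outer loop is Clarkson's reweighting scheme [7], as adapted to matchings by Assadi [1] and to matroids in [18]. One samples $\tilde O(k/\epsilon)$ elements, finds a dual solution for the sample, and makes the elements it fails to cover more likely to be sampled again.

In [18] and [4], each sample is a new instance of approximate matroid intersection, and solving it is most of the work. Solving it with the auction of [15] would give a second term of $\tilde O(k/\epsilon^4)$. That is comparable to (1) only for $1/\epsilon\le\sqrt k$. For smaller $\epsilon$ one would still need another algorithm, such as the augmenting path algorithm of [5, 17].

We give the sample an easier task. A *split* of an element divides its weight into a share for $\mathcal M_1$ and a share for $\mathcal M_2$. Roughly speaking, a set $B$ of splits *dominates* a split $x$ if, in one of the matroids, $x$ is spanned by members of $B$ whose shares are at least as large as its own. The set $B$ defines a dual vector of value about $c(B)$. The relative shortfall in the coverage of $e$ is at most the probability that a *random* split of $e$ is undominated.

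Since the outer loop needs coverage only on average, it suffices to draw one random split for each sampled element and to dominate those splits. This is a stable matching problem with fixed preferences, and each split makes at most one proposal. A potential argument shows that each split is examined $O(1/\epsilon^2)$ times, and a rank argument shows that it is examined $O(k)$ times. The smaller of these is $O(\sqrt k/\epsilon)$, so one routine gives (1) for every $\epsilon$.

**Sources of the techniques.** Deferred acceptance is due to Gale and Shapley [14], and its matroid version to Fleiner [12]. Huang and Kobayashi [15] connected it to approximate matroid intersection. Our passes, our acceptance margin and our potential follow the auctions of [2, 15, 19], and the truncation step also appears in [15]. Parallel copies with opposing preferences are a known device in stable matching [20, 8]. Weight splitting is due to Frank [13], and the level-set form of the dual is as in [18]. The union bound follows [1, 18], the binary search is from [5, 17], and randomized weight updates appear in [16].

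What we add is the sampling of splits in place of elements, and the single analysis that it permits. No result from these papers is used as a black box.

**Organization.** Section 2 presents the algorithm, derives Theorem 1 from three lemmas, and proves the two that concern matroids. Section 3 proves the third, which analyzes the multiplicative weight updates (MWU).

## 2 Weighted matroid intersection

The cardinality problem is the case $c\equiv1$. Throughout, let $L=\lceil20/\epsilon\rceil$, $\delta=1/L$ and $[L]=\{1,\dots,L\}$.

**Truncation.** Build a maximal common independent set $G$ greedily, in decreasing order of $c$, and let $K=2|G|$. Every element of weight at least $\tau$ is spanned, in one of the two matroids, by $G_\tau=\{g\in G:c(g)\ge\tau\}$. A common independent set therefore has at most $2|G_\tau|$ such elements. Taking $\tau=0$, and then integrating over $\tau$, gives

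$$k\le K\le2k\qquad\text{and}\qquad c(G)\le\mathrm{OPT}\le2c(G).$$

From now on, sets of more than $K$ elements are declared dependent in $\mathcal M_1$. This leaves $\mathcal I_1\cap\mathcal I_2$ unchanged.

Our dual solutions also carry over to the original matroid. Their $y$-part is supported on sets $\operatorname{span}_1(X)$ with $X$ independent. If $|X|<K$, the truncation changes neither this set nor its rank. If $|X|=K$, we move its coefficient to $\operatorname{span}_1(G)$ in $y$ and to $\operatorname{span}_2(G)$ in $z$. These two sets cover $\mathcal N$ and have total rank $K$, so feasibility and value are preserved.

**Splits.** A *split* is a pair $x=(e,j)\in\mathcal N\times[L]$. Its weight and its two shares are

$$c(x)=c(e),\qquad a(x)=j\delta\,c(e),\qquad b(x)=(L+2-j)\delta\,c(e).$$

Thus $a(x)+b(x)=(1+2\delta)c(x)$. In both matroids we treat the splits of $e$ as parallel copies of $e$. That is, a set of splits is independent if its underlying elements are distinct and form an independent set, and spans are determined by the underlying elements.

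For a set $B$ of splits, write $B[a\ge\tau]=\{v\in B:a(v)\ge\tau\}$, and define $B[b\ge\tau]$ likewise. We say that

- $B$ *1-dominates* $x$ if $x\in\operatorname{span}_1\big(B[a\ge a(x)]\big)$;
- $B$ *2-dominates* $x$ if $x\in\operatorname{span}_2\big(B[b\ge b(x)-\delta c(x)]\big)$.

$B$ *dominates* $x$ if either condition holds. Let $p_B(e)$ be the fraction of the $L$ splits of $e$ that $B$ does not dominate.

▶ **Lemma 3.** *Every set $B$ of splits defines nonnegative vectors $(y^B,z^B)$ whose value in (3) is at most $(1+2\delta)c(B)$ and which give each element $e$ coverage at least $(1-p_B(e))c(e)$.*

▶ **Lemma 4.** *Given a set $R$ of at most $m$ splits, one can compute sets $J\subseteq B\subseteq R$ in time $O(m(\min\{K,L^2\}+\log m)Q)$ such that:*

1. *$J$ is independent in both matroids, and $B$ is independent in $\mathcal M_1$ (so $|B|\le K$);*
2. *$c(B)\le c(J)+\delta\,\mathrm{OPT}$;*
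3. *$B$ dominates every split in $R$.*

The algorithm is given in Figure 1. Its parameters are

$$T=\lceil(\gamma+2)L\ln n\rceil\qquad\text{and}\qquad m=\lceil(K+1)L\ln(nL+1)\rceil.$$

> 1. Set $w(e)=1$ for every element $e$.
> 2. For $t=1,\dots,T$:
>    - **A.** Draw $m$ splits $(e,j)$ independently, with $e$ chosen in proportion to $w$ and $j$ uniform in $[L]$.
>    - **B.** Apply Lemma 4 to the set of drawn splits, obtaining $J_t$ and $B_t$.
>    - **C.** Draw one fresh uniform $j_t\in[L]$. Double $w(e)$ for every $e\in\mathcal N$ such that $B_t$ does not dominate $(e,j_t)$.
> 3. Return the set $I$ of elements underlying the heaviest $J_t$, and $\frac1{(1-8\delta)T}\sum_t(y^{B_t},z^{B_t})$.

**Figure 1** The approximation algorithm for matroid intersection and its dual.

▶ **Lemma 5.** *With probability at least $1-n^{-\gamma}$, every $e\in\mathcal N$ satisfies $\sum_{t=1}^Tp_{B_t}(e)\le8\delta T$.*

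**Proof of Theorem 1.** By Lemmas 3 and 5, the returned dual is feasible with high probability. In that event, Lemmas 3 and 4 show that its value $D$ satisfies

$$\mathrm{OPT}\le D\le\frac{1+2\delta}{1-8\delta}\big(c(I)+\delta\,\mathrm{OPT}\big).$$

Hence $c(I)\ge(1-11\delta)\mathrm{OPT}$. Since $c(I)\le\mathrm{OPT}$ and $\delta\le1/20$, we also get $D\le(1+20\delta)\mathrm{OPT}$. Both guarantees follow from $20\delta\le\epsilon$.

Computing $G$ takes $O(n\log n+nQ)$ time, and step A takes $O(n+m\log n)$ time. For step C, sort $B_t$ by decreasing $a$. Also compute a greedy $\mathcal M_2$-basis of $B_t$ in order of decreasing $b$. Each of the two domination tests then asks whether a prefix of one of these independent sequences spans $e$, which takes one query. The elements are already sorted by $c$ and share the index $j_t$, so all the prefixes can be located by merging. Step C thus takes $O(nQ+K\log K)$ time.

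Adding step B, the total is

$$O\Big(T\big(n+m\min\{K,L^2\}+m\log(nL)\big)Q\Big).$$

Substituting $T=O(\log(n)/\epsilon)$ and $m=O(k\log(n/\epsilon)/\epsilon)$ gives the stated bound. ◀

**Proof of Corollary 2.** Let $u=n/\epsilon$. If $u\le k^7$, then $\log u=O(\log(2k))$. In this case (1) follows from $\min\{k,\epsilon^{-2}\}\le\sqrt k/\epsilon$. Likewise (2) follows from $\min\{k,\epsilon^{-2}\}\le\epsilon^{-2}$ and $\log^3(2k)=O(\sqrt k)$.

If $u>k^7$, then $k^2\log^3u=O(u^{1/3})$. The second term in Theorem 1 is then $O(u^{1/3}\epsilon^{-2}Q)$. By the AM–GM inequality this is $O((u+\epsilon^{-3})Q)$, which is within both bounds. ◀

### 2.1 Dual solutions from splits: proof of Lemma 3

Let $c_{\max}=\max_e c(e)$, and let $1_S$ be the unit vector indexed by $S\subseteq\mathcal N$. Define

$$y^B=\int_0^{c_{\max}}1_{\operatorname{span}_1(B[a\ge\tau])}\,d\tau,\qquad z^B=\int_0^{c_{\max}}1_{\operatorname{span}_2(B[b\ge\tau])}\,d\tau.$$

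These are finite sums over the prefixes of $B$, sorted by $a$ and by $b$ respectively. Their value is at most

$$\int_0^\infty\Big(\big|B[a\ge\tau]\big|+\big|B[b\ge\tau]\big|\Big)\,d\tau=a(B)+b(B)=(1+2\delta)c(B).$$

As $x$ ranges over the splits of $e$, the threshold $a(x)$ takes the values $\delta c(e),2\delta c(e),\dots,c(e)$. If $i\ge1$ of these splits are 1-dominated, then one of them has $a(x)\ge i\delta c(e)$. Then $e\in\operatorname{span}_1(B[a\ge\tau])$ for all $\tau\le i\delta c(e)$, so $y^B$ contributes at least $i\delta c(e)$ to the coverage of $e$.

The threshold $b(x)-\delta c(x)$ takes the same values, so the same statement holds for the 2-dominated splits and $z^B$. At least $(1-p_B(e))L$ splits of $e$ are of one kind or the other, which proves the lemma. ◀

### 2.2 Deferred acceptance: proof of Lemma 4

Sort $R$ by decreasing $a$, breaking ties in a fixed way. For $X\subseteq R$ and $x\in R$, let $X_{<x}$ be the set of members of $X$ that precede $x$. The algorithm in Figure 2 maintains a set $U$ of splits that have not yet proposed, and a set $H$ of held splits.

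> 1. Set $U=R$ and $H=\emptyset$.
> 2. Repeat the following *pass*:
>    - **A.** Set $J=H$ and $B=H$.
>    - **B.** For each $x\in U$ in order, if $B+x$ is independent in $\mathcal M_1$:
>      - Remove $x$ from $U$.
>      - Unless $H$ 2-dominates $x$, *accept* $x$ by adding it to both $B$ and $H$. If this creates an $\mathcal M_2$-circuit in $H$, *drop* from $H$ a member of the circuit with least $b$. The dropped split stays in $B$.
>    - **C.** If $c(B\setminus J)\le\delta\,c(G)$, return $J$ and $B$.

**Figure 2** Deferred acceptance on a set of splits.

At all times $H\subseteq B$, the set $B$ is independent in $\mathcal M_1$, and $H$ is independent in $\mathcal M_2$ after each step. This gives property 1. The stopping rule gives property 2.

**Splits that leave $U$ are 2-dominated.** A dropped split is spanned by the rest of its circuit, whose members have $b$-values at least as large as its own. So for every $\tau$, the set $\operatorname{span}_2(H[b\ge\tau])$ never shrinks. A split that leaves $U$ is either 2-dominated by $H$ already, or becomes so by joining $H$. It remains 2-dominated by $H$, and hence by $B$, from then on.

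**Splits that stay in $U$ are 1-dominated.** We show by induction that at the end of every pass,

$$x\in\operatorname{span}_1(B_{<x})\quad\text{for all }x\in U.\tag{4}$$

Fix a pass, and let $A$ be the set $J\cup U$ at its start. If this is not the first pass, let $B'$ be the set $B$ at the end of the previous one. Since $J\subseteq B'$, the induction hypothesis gives

$$A_{<v}\subseteq\operatorname{span}_1(B'_{<v})\quad\text{for all }v\in R.\tag{5}$$

Suppose $x$ stays in $U$. When $x$ was considered, $B+x$ contained an $\mathcal M_1$-circuit $C$ with $x\in C\subseteq A$. Let $v$ be the last member of $C$ in the order, and suppose $v\ne x$. The splits accepted so far in this pass precede $x$, so $v\in J$. In particular this is not the first pass, and $v\in B'$. But (5) gives

$$v\in\operatorname{span}_1(C-v)\subseteq\operatorname{span}_1(B'_{<v}),$$

which contradicts the independence of $B'$. Hence $v=x$, and (4) follows. Since $B_{<x}\subseteq B[a\ge a(x)]$, this completes the proof of property 3.

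**There are $O(L^2)$ passes.** Accepting $x$ raises $b(H)$ by at least $\delta c(x)$. Indeed, if no circuit forms, the gain is $b(x)\ge\delta c(x)$. If one does form, it has a member with $b$-value below $b(x)-\delta c(x)$, because $x$ was not 2-dominated.

The splits accepted in a pass are those of $B\setminus J$. So every pass but the last raises $b(H)$ by more than $\delta^2c(G)$. Since $b(H)\le2c(H)\le2\,\mathrm{OPT}\le4c(G)$, there are at most $4L^2+1$ passes.

**Each split needs at most $K+1$ visits.** Consider a pass other than the first. When the scan reaches the position of $x\in R$, the set $B_{<x}$ already has its final value for this pass. It is independent, and by (5) it lies in the span of $B'_{<x}$. Therefore

$$d(x):=|B'_{<x}|-|B_{<x}|\ge0.$$

If $d(x)=0$, the two sets have the same span. If moreover $x\in U$, then (4) for the previous pass shows that the test on $B+x$ would fail. So we may skip every position with $d(x)=0$ without changing the execution. From one pass to the next, the number $|B_{<x}|\le K$ never increases, and it decreases whenever $x$ is visited. Counting the first pass, $x$ is visited at most $K+1$ times.

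**Implementation.** The number $d(x)$ equals the number of members of $B'\setminus J$ that precede $x$, minus the number of splits accepted so far in the pass. We keep it in a counter. Whenever the counter is zero, we jump to just after the next member of $B'\setminus J$, or end the scan if there is none.

The set $B'\setminus J$ consists of the splits dropped in the previous pass, and each split is dropped at most once. Sorting these sets, jumping, and resetting $B$ in step A therefore take $O(m\log m)$ time in total. The set $J$ need not be copied, since it is $B$ minus the splits accepted in the current pass.

By the two bounds above there are $O(m\min\{K,L^2\})$ visits, each with at most one query to $\mathcal M_1$. Finally, keep $H$ sorted by decreasing $b$. When $x$ leaves $U$, binary search finds the shortest prefix of $H$ that spans $x$ in $\mathcal M_2$, if there is one. This decides whether $H$ 2-dominates $x$. If a split must be dropped, the last member of that prefix is a valid choice. Each split leaves $U$ at most once, so these steps take $O(m\log(m)Q)$ time in total. ◀

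## 3 MWU analysis

It remains to prove Lemma 5. We first show that the total weight grows slowly, and then that an element which is often undominated would become too heavy.

**Proof of Lemma 5.** Fix the weights $w$ at the start of iteration $t$. Call a set $B$ of at most $K$ splits *bad* if

$$\sum_ew(e)p_B(e)>\delta\,w(\mathcal N).$$

A fixed bad set dominates all $m$ drawn splits with probability at most $(1-\delta)^m\le(nL+1)^{-K-1}$. There are at most $(nL+1)^K$ sets of at most $K$ splits. Since $B_t$ dominates the sample, it is bad with probability at most $1/(nL+1)\le\delta$. Hence

$$\mathbf E\Big[\sum_ew(e)p_{B_t}(e)\Big]\le2\delta\,w(\mathcal N).$$

Given everything up to the choice of $B_t$, step C doubles $w(e)$ with probability exactly $p_{B_t}(e)$. Each iteration therefore multiplies $w(\mathcal N)$ by at most $1+2\delta$ in expectation. The final weights $w^*$ satisfy

$$\mathbf E[w^*(\mathcal N)]\le n\exp(2\delta T).\tag{6}$$

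Now fix $e$, and let $P=\sum_tp_{B_t}(e)$. Under the same conditioning, step C multiplies $1/w(e)$ in expectation by $1-p_{B_t}(e)/2\le\exp(-p_{B_t}(e)/2)$. By induction over the iterations,

$$\mathbf E\big[\exp(P/2)/w^*(e)\big]\le1.$$

Together with (6), the Cauchy–Schwarz inequality gives

$$\mathbf E[\exp(P/4)]\le\sqrt{\mathbf E\big[\exp(P/2)/w^*(e)\big]\cdot\mathbf E[w^*(e)]}\le\sqrt n\,\exp(\delta T).$$

By Markov's inequality, $\Pr[P>8\delta T]\le\sqrt n\exp(-\delta T)\le n^{-\gamma-1}$. A union bound over $e$ finishes the proof. ◀

▶ **Remark 6** (Explicit duals for $c\equiv1$). In the cardinality case, the tests in step C of Figure 1 already list the sets

$$Y_t=\operatorname{span}_1\{(e,j)\in B_t:j\ge j_t\}\qquad\text{and}\qquad Z_t=\operatorname{span}_2\{(e,j)\in B_t:j\le j_t+1\}.$$

An element $e$ lies outside $Y_t\cup Z_t$ in exactly $\log_2w^*(e)$ iterations. By (6) and Markov's inequality, this number is at most $8\delta T$ for all $e$, except with probability at most $n\exp(-3\delta T)$.

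Also, $\operatorname{rank}_1(Y_t)+\operatorname{rank}_2(Z_t)\le|B_t|+\xi_t$, where $\xi_t\le K$ counts the members of $B_t$ with index $j_t$ or $j_t+1$. Given everything up to $B_t$, the mean of $\xi_t$ is at most $2\delta K$, so the mean of $2^{\xi_t/K}\le1+\xi_t/K$ is at most $1+2\delta$. By Markov's inequality, $\sum_t\xi_t\le8\delta KT$, except with probability at most $\exp(-3\delta T)$.

So with high probability, $\frac1{(1-8\delta)T}\sum_t(1_{Y_t},1_{Z_t})$ is feasible and has value $(1+O(\delta))k$. Undoing the truncation needs only the two spans of $G$, which can be listed with $2n$ queries. Decreasing $\epsilon$ by a constant factor gives a $(1+\epsilon)$-approximate dual whose sets are all listed explicitly.
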